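# How Accurate Must Covariate Adjustment Be to Justify the Mediation Formula?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser and VanderWeele showed that if two experimentally testable adjustment identities hold in every model of a causal diagram, then the mediation formula holds too. We determine how far this hypothesis can be weakened, for a single mediator and covariates unaffected by the exposure.

Take a model with $N$ binary variables, $N$ large. Suppose the identities hold to within $\varepsilon$ whenever each conditional probability is moved by at most $\delta\le 1/100$. The tolerance $\varepsilon$ that guarantees the formula is $\delta^{\Theta(N)}$. We also construct models in which the formula gives the indirect effect the wrong sign under *every* such perturbation, although $\varepsilon=\delta^{\Theta(\kappa)}$, where $\kappa=N\log(1/\delta)/\log(N/\delta)$. This exponent is optimal up to a constant factor when the covariate set is empty or contains the parents of its members.

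For Pearl's counterfactual assumptions, by contrast, the tolerance does not depend on $N$. Finally, for finite state spaces, we characterize the diagrams on which his assumptions and those of Imai, Keele and Yamamoto are equivalent model by model.

**KEYWORDS:** adjustment, causal diagrams, cross-world independence, faithfulness, mediation, noisy circuits

## 1. Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) combine an outcome under one exposure with a mediator under another. Their usual identification relies on a cross-world independence that experiments on the exposure and mediator cannot check. Shpitser and VanderWeele (2011) proved two results that appear to lighten this burden. First, the assumptions of Pearl (2001) and of Imai et al. (2010) are equivalent, and Pearl's explicit cross-world assumption is redundant. Second, the mediation formula is valid once ordinary adjustment is valid for the effect of exposure on mediator and for their joint effect on the outcome. In both results the hypotheses must hold exactly, in all structural equation models of a diagram. The later complete theory of path-specific effects (Shpitser, 2013) quantifies over models in the same way.

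Some such quantifier is needed. Robins and Richardson (2010) and Andrews and Didelez (2021) give models in which both adjustments are valid and the formula fails. The latter example rests on exact zeros: a hidden variable has no effect on the mediator under exposure, and no direct effect on the outcome without exposure. Shpitser and VanderWeele regard most examples that separate such assumptions as contrived. One might therefore hope that adjustments which remain approximately valid as the parameters vary would make the formula approximately valid. Near-cancellations have been studied through their volume in parameter space (Uhler et al., 2013). We know of no earlier result on whether cross-world confounding can stay hidden throughout a neighborhood of fixed radius.

We show that it can. There are binary models in which each conditional probability may be moved freely by one percentage point, both adjustments stay accurate to within $\exp(-\Omega(N/\log N))$, and the formula always reverses the sign of the indirect effect. We prove a matching lower bound for covariate sets that contain their own parents. For arbitrary pre-exposure covariates, we find the order of the exponent at which approximate adjustment does guarantee the formula. We then show that the equivalence result is far more robust.

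Sections 2 and 3 fix notation. Section 4 recalls the exact results and defines their approximate versions. Section 5 states our theorems and describes the main example, and Section 6 discusses their scope. Supporting lemmas and proofs are in the appendices.

## 2. Preliminaries on Graphs

Let $G$ be a directed acyclic graph whose nodes include any unmeasured variables. A *model* on $G$ is a non-parametric structural equation model (Pearl, 2009). Each node is a function of its parents and of its own background variable, and the background variables are mutually independent. An equation may ignore some of its arguments. All nodes have finite state spaces. The *table* of a node is its conditional distribution given its parents. The tables determine the observational and interventional distributions.

The exposure $A$, mediator $M$ and outcome $Y$ are distinct single nodes, with $A$ an ancestor of $M$ and $M$ an ancestor of $Y$. The covariate set $C$ contains no descendant of $A$. We call $C$ *parent-closed* if it contains the parents of its members, as the empty set does. Proper descendants of $Y$ play no role and are discarded.

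Let $H$ be $G$ without the arrows leaving $A$ and $M$, so that $A$, $M$ and $Y$ have no children in $H$. Two of these three nodes are *linked* if they are d-connected given $C$ in $H$.

## 3. Natural Effects and Their Identification

Write $M_a$ and $Y_{a,m}$ for counterfactuals. The natural indirect effect is $E[Y_1]-E[Y_{1,M_0}]$, and the natural direct effect is $E[Y_{1,M_0}]-E[Y_0]$. The mediation formula for $E[Y_{1,M_0}]$ is

$$\phi=\sum_{c,m}E[Y\mid A=1,m,c]\,P(m\mid A=0,c)\,P(c).$$

We regard it as defined when $P(a,m\mid c)>0$ for all $a,m$ and all $c$ of positive probability. Three sets of assumptions concern us. Each is imposed for all values of its subscripts, and the first two are in the form used by Shpitser and VanderWeele.

**Pearl's assumptions.**

- P1: $Y_{a,m}\perp\!\!\!\perp A\mid C$
- P2: $Y_{a,m}\perp\!\!\!\perp M\mid A,C$
- P3: $M_a\perp\!\!\!\perp A\mid C$
- P4: $Y_{a,m}\perp\!\!\!\perp M_{a^*}\mid C$

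**The assumptions of Imai et al.**

- I1: $(Y_{a,m},M_{a^*})\perp\!\!\!\perp A\mid C$
- I2: the same as P2

**The adjustment identities.**

- S1: $P(M_a=m\mid c)=P(m\mid a,c)$
- S2: $P(Y_{a,m}=y\mid c)=P(y\mid a,m,c)$

S1 and S2 can be tested by intervening on $A$ and $M$. P2 conditions on every level of $A$, including levels other than $a$, so it already has cross-world content (Steen and Vansteelandt, 2018).

## 4. Exact and Approximate Adjustment

In our setting, Shpitser and VanderWeele (2011) give the following results. Our proofs do not use them.

**Theorem A.** P1–P3 hold in all models on $G$ if and only if P1–P4 do, and if and only if I1–I2 do.

**Theorem B.** If S1 and S2 hold in all models on $G$, then so does the mediation formula, wherever it is defined.

Now let $F$ be a model with binary nodes.

- Its *adjustment error* $\mathrm{err}(F)$ is the largest absolute difference between the two sides of S1 or S2, over conditioning events of positive probability.
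- Its *bias* is $\mathrm{bias}(F)=|E[Y_{1,M_0}]-\phi|$.
- Its *neighborhood* $\mathcal N_\delta(F)$ consists of all models on $G$ whose table entries each differ from those of $F$ by at most $\delta$.
- Its *noisy version* $F^\circ\in\mathcal N_\delta(F)$ is the model in which each node, independently with probability $\delta$, is *reset* to a fresh fair bit.

Logarithms are natural. We put

$$s=\frac{\log(N/\delta)}{\log(1/\delta)},\qquad \kappa=\frac Ns .$$

Then $\delta^s=\delta/N$, and $1\le s\le 1+\log N$ for $\delta\le1/100$. Thus $\kappa$ has order $N/\log N$ for fixed $\delta$, and order $N$ when $\delta\le1/N$.

## 5. Limits on Deducing the Mediation Formula

Throughout, $N_0$ is a sufficiently large absolute constant. We first give the examples.

**Theorem 1.** Let $0<\delta\le1/100$ and $N\ge N_0$. For each of the following there is a model $F$ with at most $N$ binary nodes, a parentless exposure and $C=\emptyset$.

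(a) The adjustment error is at most $\delta^{N/3}$ throughout $\mathcal N_\delta(F)$, and $\mathrm{bias}(F)=1/4$.

(b) Every model in $\mathcal N_\delta(F)$ has adjustment error at most $\delta^{\kappa/1000}$ and bias greater than $1/10$. In every one of them the natural indirect effect is negative, while the value $E[Y\mid A=1]-\phi$ given by the formula is positive.

Neither exponent can be improved by more than a constant factor.

**Theorem 2.** Let $0<\delta\le1/100$. Let $F$ have at most $N$ binary nodes, and suppose that the adjustment error is at most $\varepsilon$ throughout $\mathcal N_\delta(F)$.

(a) If $\varepsilon<\delta^{5N}$, then no two of $A,M,Y$ are linked. The mediation formula is then exact in every model on $G$ in which it is defined.

(b) If $C$ is parent-closed, $N\ge N_0$ and $\varepsilon<\delta^{33\kappa}$, then $\mathrm{bias}(F^\circ)\le\exp(-\sqrt N)$.

**Corollary 1.** Let $0<\delta\le1/100$ and $N\ge N_0$. Consider the models with at most $N$ binary nodes and parent-closed $C$ whose bias, wherever defined, is at least $1/10$ throughout their neighborhood. Let $\varepsilon^*$ be the infimum over these models of the supremum of the adjustment error on the neighborhood. Then

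$$\delta^{33\kappa}\le\varepsilon^*\le\delta^{\kappa/1000}.$$

In particular, $\varepsilon^*=\exp(-\Theta(N/\log N))$ for fixed $\delta$.

**The example.** The exposure $A$ and a hidden variable $U$ are independent fair bits. There are two hidden *relays*, indexed by $j=0,1$, each with $\ell$ layers of $w$ gates. Every gate has $A$ as a parent.

When $A\ne j$, relay $j$ is *closed*, and all its gates output $0$. When $A=j$ it is *open*. The first layer then copies $U$, and each later gate takes the majority of 61 inputs from the preceding layer, chosen as in Lemma 3 below.

A node $W^j$ equals $1$ when more than half of the last layer of relay $j$ does. A further node $V$ has $P(V=1\mid A)=3A/4$. Finally,

$$M=W^0\vee V,\qquad Y=M\wedge W^1 .$$

There are $2\ell w+7$ nodes.

In this model $M_0=U$, $M_1=V_1$, $Y_{0,m}=0$ and $Y_{1,m}=mU$. So $U$ is a cross-world confounder in the sense of Andrews and Didelez (2021). The indirect effect is $-1/8$, and the formula gives $+1/8$. The relays make this behavior survive perturbation. Their depth stops $U$ from leaking through a closed relay, and their width lets an open relay correct its own errors.

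Restoration by majority is due to von Neumann (1956), and its combination with expanding graphs to Pippenger (1985). Makur et al. (2020) showed that logarithmic width is the right order for carrying a bit through a noisy layered network, and our proof of Theorem 2(b) adapts the idea that a thin layer is eventually erased. Bounding a leak by counting paths is in the spirit of Evans and Schulman (1999).

The example needs no product terms in its regressions. Every deterministic rule in it is a linear threshold function. Hence $\mathcal N_\delta(F)$ contains an open set of models in which each node follows a main-effects logistic regression on its parents.

It is also hard to detect. Compare any model in Theorem 1(b) with the unconfounded three-node model whose tables are $P(A)$, $P(M_a)$ and $P(Y_{a,m})$. Whether we intervene on $A$, on $M$, on both or on neither, the two laws of $(A,M,Y)$ differ in total variation by at most the adjustment error. Distinguishing them by such experiments takes $\Omega(\delta^{-\kappa/1000})$ subjects.

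**The counterfactual assumptions.** Theorem A behaves differently. Measure the failure of $X\perp\!\!\!\perp Z\mid W$ by

$$\Delta(X;Z\mid W)=\sum_{x,z,w}\bigl|P(x,z,w)-P(x\mid w)P(z\mid w)P(w)\bigr|.$$

Two models now suffice, whatever the size of the diagram.

**Theorem 3.** Let $F$ be any model and $0<\delta\le1$. Obtain $F'$ from $F$ by setting $A$ to $a^*$ with probability $\delta$, independently of everything else. If each instance of P1–P3 has $\Delta\le\varepsilon$ in both $F$ and $F'$, then for all $a,m$,

$$\Delta(Y_{a,m};M_{a^*}\mid C)\le6\varepsilon/\delta .$$

If also $F$ is binary, $a^*=0$ and $\phi$ is defined, then $\mathrm{bias}(F)\le12\varepsilon/\delta+3\,\mathrm{err}(F)$.

Our last result says exactly when one model suffices.

**Theorem 4.** Fix $G$, $C$ and $k\ge2$. Consider all models on $G$ in which $A$ has $k$ levels, $P(a\mid c)>0$ whenever $P(c)>0$, and the other nodes have arbitrary finite state spaces.

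(a) P1–P4 and I1–I2 are equivalent in each such model if and only if $k=2$ or at most one pair among $A,M,Y$ is linked.

(b) P1–P3 imply P4 in each such model if and only if $M$ and $Y$ are not linked, or $A$ is linked to neither.

For a binary exposure, the two assumption sets are therefore equivalent with no graphical condition. The redundancy of P4 does need the quantifier over models, except on the diagrams in (b).

## 6. Discussion

Theorems A and B look alike, but only the first has an approximate version whose tolerance is independent of the size of the diagram. P2 already compares two worlds within one exposure group, and a small change in exposure assignment extends that comparison to the whole population. The testable identities make no such comparison. They constrain cross-world dependence through the structure of the diagram, which a large diagram can conceal very well. Even excellent adjustment that persists under all small changes of mechanism does not justify the mediation formula.

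Our results have three limitations. First, the examples are stable, but we do not claim that they are typical, since a neighborhood of fixed radius has small volume in high dimension. Second, the constants are not optimized. Third, Theorem 2(b) is proved only for parent-closed covariates. If arbitrary pre-exposure covariates are allowed in Corollary 1, we obtain $\delta^{5N}\le\varepsilon^*\le\delta^{\kappa/1000}$. This leaves a factor of order at most $\log N$ in the exponent.

## Appendix A (Technical Preliminaries)

We use three standard facts.

- **Faithfulness** (Meek, 1995). Every directed acyclic graph has a binary distribution that factorizes according to it and whose conditional independences are exactly its d-separations.
- **Chebyshev's extremal inequality** (Rivlin, 1974). A real polynomial $f$ of degree at most $n$ satisfies $|f(1)|\le T_n(2/\delta-1)\max_{[0,\delta]}|f|\le(4/\delta)^n\max_{[0,\delta]}|f|$, where $T_n$ is the Chebyshev polynomial.
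- **Chernoff's bound.** For $p\le1/22$, we have $P(\mathrm{Bin}(w,p)\ge w/8)\le(8ep)^{w/8}\le(22p)^{w/8}$.

For a node $X$, let $X[a,m]$ be its value when the arguments $A$ and $M$ are replaced by $a$ and $m$ in every equation. This is the node splitting of Richardson and Robins (2013). The *array* of $X$ lists these values over all $(a,m)$. We have $M[a,m]=M_a$, $Y[a,m]=Y_{a,m}$, and $X[a,m]=X$ for $X\in C\cup\{A\}$.

**Lemma 1.** If no member of one subset of $\{A,M,Y\}$ is linked to a member of a disjoint subset, then the arrays of the two subsets are independent given $C$.

*Proof.* Each array is a function of the node's background variable and the arrays of its parents in $H$. The arrays thus form a model on $H$, in which d-separation implies conditional independence. ∎

For a binary model and values $a,m,y,c$, define

$$D=P(a,m,y,c)P(c)^2-P(a,c)\,P(M_a=m,c)\,P(Y_{a,m}=y,c).$$

Each probability here is a sum of products with at most one factor from each table. So $D$ is an integer polynomial in the entries $P(X=1\mid\text{parents})$, of degree at most three in the entries of any one table.

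**Lemma 2.** Suppose that the adjustment error is at most $\varepsilon$ throughout $\mathcal N_\delta(F)$, and that the tables of a binary model $F^*$ on $G$ differ from those of $F$ at no more than $n$ nodes. Let $P_t$ be the law with tables $(1-t)F+tF^*$. Then

$$|D(F^*)|\le2\varepsilon\,(4/\delta)^{3n}\max_{0\le t\le\delta}P_t(c)^3 .$$

*Proof.* Write $P(a,m,y\mid c)=P(a\mid c)P(m\mid a,c)P(y\mid a,m,c)$. Replace the last factor by $P(Y_{a,m}=y\mid c)$, and then the middle factor by $P(M_a=m\mid c)$. Each step changes the product by at most the adjustment error, and by nothing if the conditioning event is null. Hence $|D|\le2\varepsilon P_t(c)^3$ for $0\le t\le\delta$. As a function of $t$, $D$ is a polynomial of degree at most $3n$. Apply Chebyshev's extremal inequality. ∎

**Lemma 3.** For every $w\ge1$, one can give each of $w$ gates a list of 61 inputs from $\{1,\dots,w\}$, repetitions allowed, with the following property. For every set $S$ of size at most $w/4$, fewer than $w/8$ gates have a majority of their list in $S$.

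*Proof.* Choose all inputs independently and uniformly. Fix $S$ and a gate, and let $X$ count the gate's inputs in $S$. Markov's inequality applied to $3^X$ gives

$$P(X>61/2)\le(3/4)^{61/2}<1.6\times10^{-4}=:p.$$

By Chernoff's bound and a union bound over $S$, the property fails with probability at most $2^w(22p)^{w/8}=(5632p)^{w/8}<1$. ∎

The next lemma adapts the parity construction in Shpitser and VanderWeele's completeness proof. A *sign* is a variable with values $\pm1$.

**Lemma 4.** Let $T$ and $T'$ be linked, and let $\nu$ be a law on $\{\pm1\}$. The nodes other than $A,M,Y$ can be given finite-valued equations on $H$ so that:

- $T$ can read from a parent a sign $\sigma$ with law $\nu$, independent of $C$;
- $T'$ can read from a parent $\sigma$ times a sign determined by $C$.

*Proof.* Take a d-connecting path. At each collider outside $C$, insert a detour along a shortest directed path to $C$ and back. The resulting walk has all its colliders in $C$ and all its non-colliders outside $C$. Its interior avoids $A,M,Y$, which are childless and not in $C$.

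Cut the walk at its colliders into $n$ pieces, numbered from $T$. Each piece consists of two directed walks leaving a common top node. Let the top of piece $i$ draw an independent sign $\sigma_i$, where $\sigma_1$ has law $\nu$ and the others are fair. Non-colliders copy this sign along the piece. The collider between pieces $i$ and $i+1$ stores only $\sigma_i\sigma_{i+1}$. A node visited several times uses a separate coordinate for each visit, and unvisited nodes are constant.

The stored products are jointly uniform and independent of $\sigma_1$, and their product is $\sigma_1\sigma_n$. Take $\sigma=\sigma_1$. ∎

## Appendix B (Proofs)

### Proof of Theorem 1

We prove (b) first. In the example of Section 5 take

$$w=\lceil32s\rceil,\qquad \ell=\lfloor(N-7)/(2w)\rfloor .$$

Since $w\le33s$ and $\kappa\ge N/(1+\log N)$, we have $\ell\ge\kappa/70$ for $N\ge N_0$. Fix any model in $\mathcal N_\delta(F)$.

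*Step 1: the relays work.* Set $A=a$ and condition on $U$. Say that a node which is deterministic in $F$ *errs* if its output differs from its rule in $F$ applied to its actual inputs. Given the earlier layers, the gates of a layer err independently, each with probability at most $\delta$. Since $22\delta\le\delta^{1/4}$, the probability that some layer of a given relay has at least $w/8$ errors is at most

$$\ell(22\delta)^{w/8}\le N\delta^{s}=\delta .$$

Suppose that no layer has that many errors. If the relay is closed, fewer than $w/8$ gates of its last layer equal $1$. If it is open, Lemma 3 and induction show that fewer than $w/4$ gates of each layer differ from $U$. Allowing for an error at $W^j$, we obtain

$$P\bigl(W^j_a\ne U\cdot1\{a=j\}\bigm|U\bigr)\le2\delta\le0.02 .$$

Union bounds over $V$, $M$ and $Y$ now give

$$P(M_0\ne U\mid U)\le0.04,\qquad P(M_1\ne V_1)\le0.03,\qquad P(Y_{1,1}\ne U\mid U)\le0.03 .$$

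Put $p_a=P(M_a=1)$ and $q_m=E[Y_{1,m}]$. Since $P(U=1)\in[0.49,0.51]$ and $P(V_1=1)\in[0.74,0.76]$,

$$p_0\in[0.45,0.55],\quad p_1\in[0.71,0.79],\quad q_0\le0.01,\quad q_1\in[0.46,0.54]. \tag{1}$$

In particular $\phi$ is defined. Moreover,

$$E[Y_{1,M_0}]\ge P(U=1,\,M_0=1,\,Y_{1,1}=1)\ge0.49\times0.93>0.45 . \tag{2}$$

*Step 2: a closed relay barely leaks.* Set $A=a$ and consider relay $j=1-a$. The law of $W^j$ given $U$ depends only on the tables. We may therefore realize each gate, and $W^j$, as $1\{\xi\le P(1\mid\text{parents})\}$ with independent uniform variables $\xi$. Use the same variables $\xi$ for $U=0$ and for $U=1$.

A gate with $\xi>\delta$ outputs $0$ in both runs. A gate that differs between the runs therefore has $\xi\le\delta$, and it also has a parent that differs. So $W^j$ can differ only if some path through all $\ell$ layers has $\xi\le\delta$ at every gate. There are at most $w\,61^{\ell-1}$ paths, and $61\delta\le\delta^{1/10}$. The two laws of $W^j$ thus differ in total variation by at most

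$$\lambda=w\,\delta^{\ell/10}.$$

*Step 3: adjustment is accurate.* Since $A$ has no parents, S1 is exact and $P(y\mid a,m)=P(Y_{a,m}=y\mid M_a=m)$. Given $U$, the variables $M_a$ and $Y_{a,m}$ depend on disjoint sets of background variables. Hence

$$\mathrm{Cov}\bigl(1\{M_a=m\},1\{Y_{a,m}=y\}\bigr)=\mathrm{Var}(U)\,d_M\,d_Y ,$$

where $d_M$ and $d_Y$ are the changes in the conditional probabilities of the two events between $U=0$ and $U=1$.

By Step 2, $|d_M|\le\lambda$ if $a=1$, and $|d_Y|\le\lambda$ if $a=0$. The covariance is therefore at most $\lambda/4$ in absolute value. Dividing by $P(M_a=m)\ge0.21$ gives

$$\mathrm{err}\le2\lambda\le66(1+\log N)\,\delta^{\kappa/700}\le\delta^{\kappa/1000}\le0.001$$

for $N\ge N_0$, uniformly in $\delta\le1/100$.

*Step 4: the formula fails.* The quantities $\phi$ and $E[Y_1]=E[Y\mid A=1]$ are within $\mathrm{err}$ of $q_1p_a+q_0(1-p_a)$, for $a=0$ and $a=1$ respectively. By (1) and (2),

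$$\phi<0.31,\qquad 0.32<E[Y_1]<0.43,\qquad E[Y_{1,M_0}]>0.45 .$$

This proves (b).

For (a), take $w=1$ and $\ell=\lfloor(N-7)/2\rfloor$, so that each relay is a chain. In $F$ itself, $E[Y_{1,M_0}]=1/2$ and $\phi=1/4$. Fix a model in $\mathcal N_\delta(F)$. There is now only one path in Step 2, so we may take $\lambda=\delta^\ell$.

For $a=1$ we still have $P(W^0_1=1)\le2\delta$. The bound on $p_1$ in (1) therefore holds, and Step 3 bounds the error in S2 by $2\lambda$. For $a=0$, both sides of S2 are averages over $U$ of $P(Y_{0,m}=y\mid U)$, so they differ by at most $\lambda$. Thus $\mathrm{err}\le2\delta^\ell\le\delta^{N/3}$. ∎

### Proof of Theorem 2

**(a)** Suppose that some pair is linked. Take a faithful binary distribution on $H$, and regard it as a model on $G$ that ignores the deleted arrows. In that model $M_a=M$ and $Y_{a,m}=Y$, and $A,M,Y$ are not mutually independent given $C$. So for some $(a,m,y,c)$, the polynomial $D$ is not identically zero.

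This polynomial has degree at most three in each variable. It is therefore nonzero at some model $F^*$ whose entries all lie in $\{0,\frac13,\frac23,1\}$. Its coefficients are integers and its total degree is at most $3N$, so $|D(F^*)|\ge3^{-3N}$. Lemma 2 gives

$$\varepsilon\ge\tfrac12(\delta/12)^{3N}\ge\delta^{5N},$$

a contradiction.

No pair is linked, then. By Lemma 1 the three arrays are mutually independent given $C$ in every model on $G$. Thus S1 and S2 hold, and

$$E[Y_{1,M_0}]=\sum_{c,m}E[Y_{1,m}\mid c]\,P(M_0=m\mid c)\,P(c)=\phi .$$

**(b)** Since $C$ is parent-closed, it is a function of the background variables of its own members. Conditioning on $C=c$ fixes those nodes and leaves the joint law of the other background variables unchanged.

Let $H'$ be $H$ with $C$ deleted, and put $r=\lfloor4\kappa\rfloor+1$. For $T\in\{A,M,Y\}$, let $L_i(T)$ be the set of nodes whose shortest directed path to $T$ in $H'$ has length $i$. Put $B(T)=\bigcup_{0\le i<r}L_i(T)$.

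*Step 1: the three sets $B(T)$ are disjoint.* Suppose that $B(T)$ and $B(T')$ meet. Choose a common node $R$ that minimizes the sum of its distances to $T$ and $T'$. Shortest paths from $R$ to $T$ and to $T'$ share only $R$, and together they contain at most $2r$ nodes. Since $A,M,Y$ are childless in $H'$, they occur on these paths only as the endpoints $T$ and $T'$.

Obtain $F^*$ from $F$ by making $R$ a fresh fair bit and letting every other node of the two paths copy its predecessor. Fix $c$ with $P(c)>0$ in $F$. This probability is constant along the segment from $F$ to $F^*$.

In $F^*$, every entry of the arrays of $T$ and $T'$ equals $R$. Choose $(a,m,y)$ to give $T$ the value $1$ and $T'$ the value $0$. Then $P(a,m,y\mid c)=0$, while two of the three factors

$$P(a\mid c),\qquad P(M_a=m\mid c),\qquad P(Y_{a,m}=y\mid c)$$

equal $1/2$. Choose the remaining value so that its factor is at least $1/2$. Then $|D(F^*)|\ge P(c)^3/8$. Lemma 2 and the inequality $\delta/4\ge\delta^{4/3}$ give

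$$\varepsilon\ge\tfrac1{16}(\delta/4)^{6r}\ge\delta^{8r+1}\ge\delta^{33\kappa}$$

for $N\ge N_0$, a contradiction.

*Step 2: in $F^\circ$ the arrays are nearly independent.* Work in $F^\circ$, conditionally on any value $c$. Let $E_T$ be the event that, for some $i<r$, every node of $L_i(T)$ is reset. An empty layer qualifies.

The parents in $H'$ of a node in a layer before $i$ lie in layers up to $i$. So the event $E_T$, and the array of $T$ on that event, are determined by the background variables of $B(T)$, which include the reset coins and bits. Let $\tilde T$ be the array of $T$ on $E_T$, and the zero array otherwise. By Step 1, the arrays $\tilde A,\tilde M,\tilde Y$ are mutually independent.

Let $\theta$ be the probability that some $E_T$ fails. The layers of each $T$ are disjoint, so convexity gives

$$\theta\le\sum_T\prod_{i<r}\bigl(1-\delta^{|L_i(T)|}\bigr)\le\sum_T\exp\Bigl(-\sum_{i<r}\delta^{|L_i(T)|}\Bigr)\le3\exp\bigl(-r\delta^{N/r}\bigr).$$

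If $\delta\le N^{-1/3}$, then $s\le4$ and $r>N$. Each $T$ then has an empty layer, and $\theta=0$. Otherwise $\delta^{N/r}\ge\delta^{s/4}=(\delta/N)^{1/4}\ge N^{-1/3}$. In either case, for $N\ge N_0$,

$$\frac{17\theta}{\delta^2}\le51N^{2/3}\exp\Bigl(-\frac{N^{2/3}}{1+\log N}\Bigr)\le\exp(-\sqrt N). \tag{3}$$

*Step 3: the bias is small.* We continue to condition on $c$. Put $\tilde p_m=P(\tilde M_0=m)$ and $\tilde q_m=E[\tilde Y_{1,m}]$. The true arrays equal the independent ones except with probability $\theta$. Hence

$$\Bigl|E[Y_{1,M_0}]-\sum_m\tilde p_m\tilde q_m\Bigr|\le\theta,$$

$$|P(A=1,M=m,Y=1)-\tilde q_mP(A=1,M=m)|\le2\theta,$$

$$|P(A=0,M=m)-\tilde p_mP(A=0)|\le2\theta .$$

The resets ensure that $P(A=1,M=m)\ge\delta^2/4$ and $P(A=0)\ge\delta/2$. So $E[Y\mid A=1,m]$ is within $8\theta/\delta^2$ of $\tilde q_m$, and $P(m\mid A=0)$ is within $4\theta/\delta$ of $\tilde p_m$. The bias within the stratum is therefore at most

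$$\theta+8\theta/\delta^2+8\theta/\delta\le17\theta/\delta^2 .$$

Average over $c$ and apply (3). ∎

### Proof of Corollary 1

Theorem 1(b) gives the upper bound. The model $F^\circ$ lies in $\mathcal N_\delta(F)$ and has a positive distribution, so Theorem 2(b) gives the lower bound. ∎

### Proof of Theorem 3

Put $Z=Y_{a,m}$ and $X=M_{a^*}$. The law of $(Z,X,C)$ is the same in $F$ and $F'$. In $F$ define

$$J(z,x,c)=P(z,x,A=a^*,c)-P(z\mid c)P(x\mid c)P(A=a^*,c),$$

and define $J'$ likewise in $F'$.

On the event $A=a^*$ we have $X=M$. By the bound on P2, the first term of $J$ is within $\varepsilon$, in the $\ell_1$ norm, of $P(z\mid a^*,c)P(x\mid a^*,c)P(a^*,c)$. The bounds on P1 and P3 let us drop $a^*$ from the first and second factors, at a cost of $\varepsilon$ each. So $\|J\|_1\le3\varepsilon$, and likewise $\|J'\|_1\le3\varepsilon$. By the construction of $F'$,

$$J'=(1-\delta)J+\delta\,\bigl[P(z,x,c)-P(z\mid c)P(x\mid c)P(c)\bigr].$$

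The bracket thus has norm at most $6\varepsilon/\delta$.

In the binary case, $E[Y_{1,M_0}]=\sum_{m,c}P(Y_{1,m}=1,M_0=m,c)$. Factorizing the terms given $c$ costs at most $6\varepsilon/\delta$ for each of the two values of $m$. Substituting the right side of S2 then costs at most $\mathrm{err}(F)$, and substituting that of S1 at most $2\,\mathrm{err}(F)$. ∎

### Proof of Theorem 4

Both assumption sets imply P1–P3, so assume these. Fix $a,a^*,m,c$, put $Z=Y_{a,m}$ and $X=M_{a^*}$, and define

$$K_j(z,x)=P(z,x\mid A=j,c)-P(z\mid c)P(x\mid c).$$

P1–P3 give $K_{a^*}=0$. So I1 says that every $K_j$ vanishes, while P4 says that $\sum_jP(A=j\mid c)K_j=0$. In particular, I1 implies P4.

*Sufficiency.* If $k=2$, then P4 forces the one remaining $K_j$ to vanish.

If at most one pair is linked, then one of the three nodes is linked to neither of the others. By Lemma 1 its array is independent of the other two given $C$. If that node is $A$, this is I1. If it is $M$, then I1 follows using P1. If it is $Y$, then I1 follows using P3. This proves sufficiency in (a), and also in (b) when $A$ is linked to neither node. If $M$ and $Y$ are not linked, Lemma 1 gives P4 directly.

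*Necessity.* In both constructions we use two independent copies of Lemma 4, in separate coordinates. They supply signs $\alpha,\mu,\gamma$ to the equations of $A,M,Y$ respectively. A further coordinate carries the exposure along a directed path from $A$ to $M$, which necessarily avoids $C$. Let the exposure levels be $0,\dots,k-1$. With a fresh fair sign $\xi$, set

$$M_0=\mu,\qquad M_a=\xi\quad(a\ne0),\qquad Y_{a,m}=\gamma .$$

The exposure is drawn using only $\alpha$ and fresh noise. Then P1 and P3 hold provided that $\mu$ and $\gamma$ are each independent of $\alpha$ given $C$. P2 holds provided that $\mu\perp\!\!\!\perp\gamma\mid A=0,C$.

For (a), let $k\ge3$ and suppose that two pairs are linked. Use fair signs on both links, and let the node common to the two pairs multiply the two signs it reads. Given $C$, the signs $\alpha,\mu,\gamma$ are fair and pairwise independent, and their product is constant. Put

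$$P(A=1\mid\alpha)=\frac{1+\alpha/2}{k},\qquad P(A=2\mid\alpha)=\frac{1-\alpha/2}{k},$$

and give every other level probability $1/k$. The event $A=0$ is independent of the signs and of $C$, so P1–P4 hold. But $E[\mu\gamma\mid A=0,c]=0$, whereas $E[\mu\gamma\mid A=1,c]=\pm1/2$. So I1 fails.

For (b), suppose that $M$ and $Y$ are linked, and that $A$ is linked to some $T\in\{M,Y\}$. Use a fair sign on the link between $M$ and $Y$. On the link from $A$, use a sign $\alpha$ with $P(\alpha=1)=2/3$. Let $T$ multiply the two signs it reads. Given $C=c$, each of $\mu$ and $\gamma$ is fair and independent of $\alpha$, and $\mu\gamma=\pm\alpha$ with the sign determined by $c$. Put

$$P(A=0\mid\alpha=1)=\tfrac14,\qquad P(A=0\mid\alpha=-1)=\tfrac12,$$

and divide the remaining probability equally among the other levels. Given $A=0$ and $c$, the sign $\alpha$ is fair. So $\mu$ and $\gamma$ are then uncorrelated fair signs, and hence independent. Thus P1–P3 hold. But $E[\mu\gamma\mid c]=\pm1/3$, so P4 fails. ∎
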